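# An Exact Strongly Polynomial Algorithm for Sparse Portfolio Optimization with Transaction Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term portfolio selection must control both the cost of trading and the number of assets held. Yao and Zhang (2026) combined these requirements in a $K$-sparse transaction cost optimization model, which they described as NP-hard. Their proximal subgradient algorithm (PSGA) converges R-linearly to a critical point of a difference of convex (DC) reformulation. In this paper, we first show that a **global** minimizer can be computed **exactly** in $O(m\log m+mK^{1/3}\log^2(K+1))$ operations for $m$ assets. We also prove an $\Omega(m\log m)$ lower bound, so the algorithm is optimal for every fixed $K\ge2$. Then we solve the DC problem globally for every penalty parameter and determine the sharp threshold for exact penalization. Furthermore, we locate where NP-hardness begins: the model stays polynomial under all concave fees, whereas an arbitrarily small multiple of any nonconcave piecewise polynomial fee makes it NP-hard. Finally, we prove that the PSGA iterates are eventually constant, although their final value need not be globally optimal.

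## 1. Introduction

Frequent rebalancing makes transaction cost optimization (TCO) a central part of online portfolio selection. A common approach charges a multiple of the $\ell_1$ distance between the new portfolio and the current one (Li et al., 2017). A separate line of work seeks portfolios with few assets (Lai et al., 2018; Luo et al., 2020).

Yao and Zhang (2026) joined the two in a $K$-sparse TCO model. They stated, without a reduction, that the cardinality constraint makes the model NP-hard, and they passed to a DC penalty problem. Their main theorem gives R-linear convergence of PSGA to a critical point. To our knowledge, this is the best previous guarantee for the model. It controls neither the quality of the limit nor the running time in terms of the number of assets.

We replace it with an exact global guarantee. Some optimal portfolio buys only one asset, and the best holdings to keep then correspond to the highest lines in a planar arrangement. All possible purchases share the same arrangement, so they can be evaluated together. Our contributions are as follows.

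- We give a level sweep algorithm (LSA) that solves the model globally in strongly polynomial, subquadratic time (Theorem 3.4). Hence the model is not NP-hard unless P = NP. The running time is optimal for $2\le K\le(\log m)^{3-\delta}$, for any fixed $\delta>0$ (Theorem 3.5).
- We show that the DC penalty is exact for global minimizers once its parameter is at least four times the cost parameter. The constant four is sharp (Theorem 3.3).
- We prove a dichotomy for nonlinear fees, in which concavity separates polynomial solvability from NP-hardness (Theorem 3.6).
- We strengthen the R-linear convergence of PSGA to finite convergence, under the same hypotheses (Theorem 3.7).

Section 2 discusses earlier work. Section 3 presents the algorithm and the results, Section 4 gives two worked examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Related Works

Let $\Delta_m$ be the unit simplex, $q\in\mathbb R^m$ the predicted relative prices, and $h\in\Delta_m$ the current holdings. Throughout, $\lambda>0$, $1\le K<m$, and $\Omega_K=\{w\in\Delta_m:\|w\|_0\le K\}$. We write $h(T)=\sum_{i\in T}h_i$, and similarly for other vectors.

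### 2.1. Sparse Portfolio Selection

Without transaction costs, Luo et al. (2020) obtained closed-form solutions of an $\ell_0$-regularized short-term model. Kyrillidis et al. (2013) showed that the Euclidean projection onto $\Omega_K$ is found by keeping the $K$ largest coordinates and projecting them onto the simplex. In contrast, the continuous knapsack problem with a cardinality constraint is NP-hard (de Farias & Nemhauser, 2003).

For general objectives, Gotoh et al. (2018) penalized $\|w\|_1-\|w\|_{(K)}$, where $\|w\|_{(K)}$ is the sum of the $K$ largest absolute entries. Yagishita and Gotoh (2022) proved exactness of such penalties at directional stationary points, including on the simplex. These penalty results do not give an efficient way to find a global solution.

### 2.2. Transaction Cost Optimization

With a linear return and proportional costs, the rebalancing problem is

$$\min_{w\in\Delta_m} f(w):=-q^\top w+\lambda\|w-h\|_1. \tag{1}$$

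It has a closed-form solution (see Xie et al., 2026, Proposition 2.1). Choose $j\in\arg\max_iq_i$, move every holding with $q_i<q_j-2\lambda$ entirely into asset $j$, and keep the others.

Yao and Zhang (2026) introduced the sparse model

$$\min_{w\in\Omega_K}f(w) \tag{2}$$

and its DC reformulation

$$\min_{w\in\Delta_m}f_c(w):=f(w)+c\,(1-\|w\|_{(K)}),\qquad c>0. \tag{3}$$

They proved that the penalty is exact for $c>2\sqrt2L$, where $L$ is a Lipschitz constant of $f$. Their PSGA, with step size $\alpha>0$, is

$$v^k\in\partial\|\cdot\|_{(K)}(w^k),\qquad w^{k+1}=\operatorname{prox}_{\alpha f+\iota_{\Delta_m}}(w^k+\alpha cv^k), \tag{4}$$

where $\iota_{\Delta_m}$ is the indicator function of the simplex.

The closed form for (1) does not extend to (2). As Section 4.1 shows, the sparse optimum may omit both the best forecast and the largest holding. We instead use the parametric approach to two-parameter objectives (Hassin & Tamir, 1989; Onn & Rothblum, 2004), together with known results on levels in line arrangements (Cole et al., 1987; Dey, 1998).

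## 3. LSA (Level Sweep Algorithm) for Sparse Transaction Cost Optimization

We first reduce (2) to the comparison of $m$ numbers and show how to compute them. We then treat nonlinear fees and return to PSGA.

### 3.1. The $K$-sparse Model and its Single-Purchase Reformulation

The reduction holds for the more general problem

$$\min_{w\in\Omega_K}f_\psi(w):=-q^\top w+\sum_{i=1}^m\psi_i(w_i-h_i), \tag{5}$$

where $\psi_i:[-1,1]\to\mathbb R$ and $\psi_i(0)=0$. We call the costs *sidewise concave* if each $\psi_i$ is concave on $[-1,0]$ and on $[0,1]$. This includes $\lambda|x|$, asset-specific buying and selling rates, fixed charges, and volume discounts.

A pair $(j,T)$ is *admissible* if $j\notin T$ and $|T|\le K-1$. It defines the portfolio $w^{j,T}\in\Omega_K$ with weight $h_i$ on each $i\in T$, weight $1-h(T)$ on $j$, and zero elsewhere.

**Proposition 3.1.** *If the costs are sidewise concave, then (5) has a global minimizer $w^{j,T}$ with $(j,T)$ admissible.*

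For problem (2), the maximization over $T$ can be done explicitly. Define

$$\ell_i(\theta)=h_i(q_i+2\lambda-\theta),\qquad M_k(\theta)=\max_{|T|\le k}\sum_{i\in T}\ell_i(\theta),$$

$$G_j=q_j+\min\{M_K(q_j),\ M_{K-1}(q_j)+2\lambda h_j\}. \tag{6}$$

**Theorem 3.2.** *The optimal value of (2) is $2\lambda-\max_jG_j$. Let $j$ maximize $G_j$, and let $T$ index the $K-1$ largest positive values among $\ell_i(q_j)$, $i\ne j$, or all the positive values if there are fewer. Then $w^{j,T}$ is a global minimizer.*

The next theorem transfers this solution to the DC problem. Its threshold depends on neither $q$ nor $m$.

**Theorem 3.3.** *If $c\ge4\lambda$, then (2) and (3) have the same global minimizers. For every $0<c<4\lambda$, there is an instance in which no global minimizer of (3) is $K$-sparse.*

The proofs are in Appendices A.2–A.4.

### 3.2. Level Sweep Algorithm

Computing each $G_j$ separately already solves (2) in $O(m^2)$ operations. We can do better because the two convex piecewise linear functions in (6) do not depend on $j$.

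> **Algorithm 1.** LSA for problem (2)
>
> **Input:** $q,h,\lambda,K$.
> 1. Construct $M_K$ and $M_{K-1}$ by Lemma A.2, with $M_0=0$.
> 2. Sort $q_1,\dots,q_m$ and evaluate both functions at these points in one scan.
> 3. Find an index $j$ that maximizes (6).
> 4. Select $T$ as in Theorem 3.2.
>
> **Output:** $w^{j,T}$.

### 3.3. Complexity Analysis for LSA

We count arithmetic operations and comparisons, and set

$$\tau(m,K)=m\log m+mK^{1/3}\log^2(K+1).$$

Our main result is the following.

**Theorem 3.4.** *For all $q$, $h$, $\lambda$ and $K$, the following statements hold with absolute implied constants.*

*(i) LSA deterministically returns a global minimizer of (2) in $O(\tau(m,K))$ operations. Its output is also a global minimizer of (3) for every $c\ge4\lambda$.*

*(ii) For every $c>0$, a global minimizer of (3) can be computed in $O(m^2)$ operations.*

*(iii) If $K=1$ or $\|h\|_0\le K$, then (2) can be solved in $O(m)$ operations.*

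*On rational data, these algorithms are strongly polynomial.*

The proof of (iii) shows that (1) and (2) have the same value whenever the current holdings are $K$-sparse. This is consistent with the insensitivity to $K$ and $c$ reported by Yao and Zhang (2026, Tables 2 and 3). For general holdings, linear time is impossible as soon as $K=2$.

**Theorem 3.5.** *For $2\le K\le m/2$, every algebraic computation tree that solves (2) has depth $\Omega(m\log m)$. Hence, for fixed $\delta>0$, the complexity of (2) is $\Theta(m\log m)$ when $2\le K\le(\log m)^{3-\delta}$.*

The proofs are in Appendices A.5 and A.6.

### 3.4. Complexity Analysis for Nonlinear Costs

A *fee schedule* is a function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and $\varphi(x)=F+\varphi_0(x)$ for $x>0$. Here $F\ge0$ is rational. The function $\varphi_0$ is continuous, vanishes at zero, and has finitely many polynomial pieces with rational coefficients and breakpoints.

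**Theorem 3.6.** *(i) For sidewise concave costs, (5) can be solved globally with $O(m\,\tau(m,K))$ operations and evaluations of the $\psi_i$.*

*(ii) Fix a fee schedule $\varphi$, and let $\psi_i(x)=\lambda|x|+\varphi(|x|)$ for all $i$. If $\varphi$ is concave, then (5) is solvable in polynomial time. Otherwise, there is a constant $\lambda_\varphi$ such that (5) is NP-hard for every fixed rational $\lambda\ge\lambda_\varphi$.*

The proof is in Appendix A.7. After dividing by $\lambda$, the hardness applies to $|x|+\eta\varphi(|x|)$ for every sufficiently small rational $\eta>0$. For example, the cost $|x|$ is tractable by Theorem 3.4, and the cost $\eta x^2$ is tractable by sparse projection, but their sum is NP-hard.

### 3.5. Finite Convergence of PSGA

The convergence theorem for (4) can also be strengthened without changing the iteration.

**Theorem 3.7.** *There is an integer $N$, depending only on $q,h,\lambda,K,c,\alpha$, such that every sequence (4) with $w^0\in\Delta_m$ has $w^{k+1}\ne w^k$ for at most $N$ indices $k$. In particular, for any choice of subgradients, the sequence is eventually constant at a critical point of (3).*

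Finite convergence is classical for the unregularized polyhedral DC algorithm with a fixed selection rule (Pham Dinh & Le Thi, 1997). It is also classical for the proximal point method at weak sharp minima (Ferris, 1991). Our proof, in Appendix A.8, handles the proximal term and arbitrary selections by using the dual function of Toland (1978).

## 4. Worked Examples

We report no market experiments. The following examples can be checked by hand.

### 4.1. An Example for LSA

Take $K=2$, $\lambda=0.05$, $h=(0.4,0.3,0.3,0)$ and $q=(0.94,1,0.99,1.02)$. Formula (6) gives

$$G=(1.028,\ 1.057,\ 1.053,\ 1.044),$$

and LSA returns $(0,0.7,0.3,0)$. This portfolio sells the largest holding and does not buy the best forecast. The solution of (1) is $h$ itself, so projecting it onto $\Omega_K$ keeps the wrong asset.

### 4.2. An Example for PSGA

Take $m=2$, $K=1$, $h=w^0=(\frac12,\frac12)$ and $q=(1,1+t)$. Let $c=t+2\lambda+\kappa$, where $t\ge2\lambda$ and $\kappa>0$. The penalty is exact by Theorem 3.3.

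Write $w=(x,1-x)$ and choose $v^0=(1,0)$. While $v^k=(1,0)$, a step of (4) minimizes

$$(t-c)x+2\lambda|x-\tfrac12|+(x-x^k)^2/\alpha\qquad\text{over }[0,1].$$

Thus $x^{k+1}=\min\{1,x^k+\alpha\kappa/2\}$, which forces $v^{k+1}=(1,0)$. PSGA stops at $(1,0)$ after $\lceil1/(\alpha\kappa)\rceil$ steps, and its value there exceeds the optimum by $t$. So its step count and its optimality gap are both unbounded, even with two assets.

## 5. Concluding Remarks

The $K$-sparse TCO model can be solved exactly in strongly polynomial time, with no step size, tolerance or penalty parameter. Polynomial solvability extends to concave fees, while small nonconcave fees cause NP-hardness. Our upper and lower bounds match for small $K$. For larger $K\le m/2$, they differ by a factor of at most $O(K^{1/3}\log K)$, and we do not close this gap.

## A. Theoretical Analysis

### A.1. Notation and Preliminaries

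We write $x_+=\max\{x,0\}$. Adding a constant to all $q_i$ changes no minimizer, so the forecasts in our constructions can always be made positive. The $k$ largest of $n$ numbers can be selected in $O(n)$ operations (Blum et al., 1973).

The *$k$-level* of a family of affine functions is the graph of their pointwise $k$-th largest value. We use the following published result.

**Proposition A.1.** *The $k$-level of $n$ lines in general position has $b=O(nk^{1/3})$ vertices (Dey, 1998). It can be constructed deterministically in $O(n\log n+b\log^2(k+1))$ operations (Cole et al., 1987, refining Edelsbrunner & Welzl, 1986).*

**Lemma A.2.** *Let $a_i-h_i\theta$, $i=1,\dots,n$, be arbitrary affine functions, and let $1\le k\le n$. There is a list of $O(nk^{1/3})$ sets $T_l$ with $|T_l|\le k$ such that*

$$\max_{|T|\le k}\,[a(T)-\theta h(T)]=\max_l\,[a(T_l)-\theta h(T_l)]\qquad\text{for all }\theta\in\mathbb R. \tag{7}$$

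*In $O(\tau(n,k))$ operations one can compute the list (stored by successive differences), the sums $a(T_l)$ and $h(T_l)$, and the ordered linear pieces of the function (7).*

*Proof.* Append $k$ zero functions, so that "at most $k$" becomes "exactly $k$".

Suppose first that the lines are in general position. As $\theta$ increases, the set of the $k$ highest lines changes only at vertices of the $k$-level. Each change replaces one line by a line of larger slope. Proposition A.1 therefore gives a list satisfying (7), along which $h(T_l)$ decreases.

For degenerate data, run the same algorithm with a symbolic perturbation (Edelsbrunner & Mücke, 1990), at a constant factor in cost. It returns a single list that is valid for all sufficiently small values of the perturbation parameter. Let this parameter tend to zero with $\theta$ fixed. We obtain (7) for the original data, with $h(T_l)$ nonincreasing.

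Now discard the appended indices. The sums can be updated in constant time per exchange. The lines on the right of (7) are sorted by slope, so one stack scan computes their upper envelope. ∎

### A.2. Proof of Proposition 3.1

Fix $w\in\Omega_K$. Set $I_i=\{0\}$ if $w_i=0$, $I_i=[0,h_i]$ if $0<w_i\le h_i$, and $I_i=[h_i,\infty)$ if $w_i>h_i$. The polytope

$$P=\Big\{x:\ \sum_ix_i=1,\ x_i\in I_i\text{ for all }i\Big\}$$

contains $w$ and lies in $\Omega_K$. The function $f_\psi$ is concave on $P$. By Jensen's inequality, some vertex $x$ of $P$ has $f_\psi(x)\le f_\psi(w)$.

At most one coordinate of $x$ lies in the interior of its interval, since two such coordinates could be perturbed in opposite directions. Let $j$ be that coordinate if it exists, and otherwise any index with $x_j>0$. Then $x_j>0$, and $x_i\in\{0,h_i\}$ for $i\ne j$. Hence $x=w^{j,T}$ with $T=\operatorname{supp}(x)\setminus\{j\}$, and $|T|\le K-1$.

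There are finitely many admissible pairs, so the best of them is a global minimizer. The argument also applies when $K=m$. ∎

### A.3. Proof of Theorem 3.2

On the simplex, $\|w-h\|_1=2-2\sum_i\min\{w_i,h_i\}$. Therefore

$$W(w):=2\lambda-f(w)=q^\top w+2\lambda\sum_i\min\{w_i,h_i\}. \tag{8}$$

Since $1-h(T)\ge h_j$, substitution gives

$$W(w^{j,T})=q_j+2\lambda h_j+\sum_{i\in T}\ell_i(q_j). \tag{9}$$

For fixed $j$, the set $T$ in the theorem maximizes (9). Write the maximum as $q_j+V$. Because $2\lambda h_j=\ell_j(q_j)$, we have

$$V\le M_K(q_j)\qquad\text{and}\qquad V\le M_{K-1}(q_j)+2\lambda h_j.$$

Order the indices by decreasing $\ell_i(q_j)$. Let $A_k$ consist of those among the first $k$ whose value is positive. Then $A_k$ attains $M_k(q_j)$, and $A_{K-1}\subseteq A_K$.

If $j\in A_K$, then $T=A_K\setminus\{j\}$ attains the first bound. If $j\notin A_K$, then $T=A_{K-1}$ attains the second. Thus $q_j+V=G_j$, and Proposition 3.1 completes the proof. ∎

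### A.4. Proof of Theorem 3.3

Let $c\ge4\lambda$, and let $w$ minimize (3). Such a point exists by compactness. Let $S$ index its $K$ largest entries. Suppose that $w_i>0$ for some $i\notin S$, and take any $j\in S$.

Move all of $w_i$ into asset $j$. This increases $f$ by at most $w_i(q_i-q_j+2\lambda)$ and increases $\|w\|_{(K)}$ by at least $w_i$. Optimality gives

$$q_i-q_j\ge c-2\lambda\ge2\lambda.$$

Now, starting again from $w$, move all of $w_j$ into asset $i$. The change in $f$ is at most $w_j(q_j-q_i+2\lambda)\le0$. The set $(S\setminus\{j\})\cup\{i\}$ then carries weight $w(S)+w_i$. Hence $f_c$ falls by at least $cw_i>0$, a contradiction.

So all minimizers of (3) lie in $\Omega_K$, where $f_c=f$. This proves the first assertion.

For $c<4\lambda$, choose $\varepsilon\in(0,\frac12)$ with $c<4\lambda(1-\varepsilon)$. Take $m=2$, $K=1$, $h=(1-\varepsilon,\varepsilon)$ and $q=(0,t)$, where $t=2\lambda(1-2\varepsilon)$. Both points of $\Omega_1$ have value $2\lambda\varepsilon$, whereas $f_c(h)=(c-t)\varepsilon<2\lambda\varepsilon$. ∎

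### A.5. Proof of Theorem 3.4

(i) Correctness follows from Theorems 3.2 and 3.3. Step 1 costs $O(\tau(m,K))$ by Lemma A.2. Step 2 costs $O(m\log m+mK^{1/3})$. Steps 3 and 4 cost $O(m)$.

(ii) Problem (3) amounts to maximizing $W(w)+c\,w(S)$ over $w\in\Delta_m$ and $|S|\le K$. For fixed $S$, this is problem (1) with forecasts $q+c\mathbf 1_S$. By Proposition 3.1 with $K=m$ and by (9), the maximum over $w$ equals

$$\max_j\Big\{\theta+2\lambda h_j+\sum_{i\ne j}\big(\ell_i(\theta)+ch_i\mathbf 1_S(i)\big)_+\Big\},\qquad\text{where }\theta=q_j+c\mathbf 1_S(j).$$

Fix $j$ and $e=\mathbf 1_S(j)\in\{0,1\}$, which determines $\theta$. The best set $S\setminus\{j\}$ consists of the $K-e$ indices $i\ne j$ with the largest increments

$$(\ell_i(\theta)+ch_i)_+-(\ell_i(\theta))_+\ge0.$$

Each of the $2m$ pairs $(j,e)$ thus costs $O(m)$ operations. For the best pair, return $w^{j,T}$, where $T$ indexes the positive terms of the sum.

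(iii) If $K=1$, then $T=\varnothing$ in (9), and it suffices to maximize $q_j+2\lambda h_j$.

If $\|h\|_0\le K$, take the solution of (1) stated in Section 2.2. It adds at most one asset to the support of $h$, and does so only if it sells some positive holding entirely. It is therefore $K$-sparse and solves (2).

Finally, each algorithm forms only rational expressions of bounded degree in the input numbers. On rational data, all intermediate numbers therefore have polynomial length. ∎

### A.6. Proof of Theorem 3.5

Given $x,y\in[0,1]^n$, deciding whether $x_i=y_j$ for some $i,j$ requires depth $\Omega(n\log n)$ (Ben-Or, 1983). We reduce this problem to (2) in $O(m)$ operations, with $n=\lfloor(m-K+1)/2\rfloor\ge m/4$.

By rescaling $q$, we may take $\lambda=\frac12$. The right side of (8) is homogeneous in $(w,h)$, so we may use total wealth $H=5m$ in place of $1$. Then (9) becomes

$$W(w^{j,T})=Hq_j+h_j+\sum_{i\in T}\ell_i(q_j). \tag{10}$$

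Set $\varepsilon=1/(20H)$ and $R=H-2K+3$, and use the following assets.

| Type | Number | Holding | Forecast |
|---|---|---|---|
| $A_i$ | $n$ | $1+x_i$ | $\dfrac{1/2-\varepsilon x_i^2}{1+x_i}-1$ |
| $B_j$ | $n$ | $2R\varepsilon y_j-\varepsilon y_j^2$ | $-2\varepsilon y_j$ |
| $C$ | $K-2$ | $2$ | $-1/2$ |
| $D$ | $m-2n-K+2\in\{1,2\}$ | equal shares of the remainder | $-2$ |

The holdings of type $B$ lie in $[0,\frac1{10}]$. The first three types hold at most $2m$ in total, so the remainder is positive. By Proposition 3.1, it suffices to examine admissible pairs.

*The purchased asset is not of type $B$.* Each asset in the support satisfies

$$q_iw_i+\min\{w_i,h_i\}\le2-w_i/2.$$

For types $A$ and $C$, this follows from $q_i\le-\frac12$ and $h_i\le2$. For type $D$, it follows from $q_i=-2$. For type $B$, it follows from $q_i\le0$ and $w_i=h_i\le\frac1{10}$. Summing gives $W\le2K-H/2<0$.

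*The purchased asset is $B_j$.* Let $\theta=-2\varepsilon y_j$. Lines of type $C$ have value $1-2\theta\ge1$. Lines of type $A$ have value

$$\tfrac12-\varepsilon x_i^2-(1+x_i)\theta\in[0.4,0.6].$$

Lines of type $B$ have value at most $0.2$, and lines of type $D$ are negative. So the best $T$ consists of all assets of type $C$ and one asset $A_i$. By (10), its value is

$$K-\tfrac32+2\varepsilon y_j\big(-H+R+2(K-2)+1\big)-\varepsilon(x_i-y_j)^2=K-\tfrac32-\varepsilon(x_i-y_j)^2>0.$$

Hence $\max W=K-\frac32-\varepsilon\min_{i,j}(x_i-y_j)^2$. Evaluating $W$ at an optimal portfolio decides whether $x_i=y_j$ for some $i,j$.

The last assertion follows because $\tau(m,K)=O(m\log m)$ in the stated range. ∎

### A.7. Proof of Theorem 3.6

**(i)** For $K=1$, compare the $m$ feasible points. Let $K\ge2$, fix $j$, and put $a_i=q_ih_i+\psi_i(-h_i)$. Then

$$-f_\psi(w^{j,T})=\chi(h(T))+a(T)-\sum_{i\ne j}\psi_i(-h_i),$$

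where $\chi(s)=q_j(1-s)-\psi_j(1-h_j-s)$ is convex on $[0,1-h_j]$.

Apply Lemma A.2 to the indices $i\ne j$ with $k=K-1$, and let $(j,T)$ be admissible. Let $\pi$ range over probability vectors on the list. Linear programming duality and (7) give

$$\max\Big\{\sum_l\pi_la(T_l):\ \sum_l\pi_lh(T_l)=h(T)\Big\}=\inf_\theta\Big\{\theta h(T)+\max_l[a(T_l)-\theta h(T_l)]\Big\}\ge a(T).$$

In particular, the program on the left is feasible. For an optimal $\pi$, convexity yields

$$\chi(h(T))+a(T)\le\sum_l\pi_l\big[\chi(h(T_l))+a(T_l)\big].$$

Thus one of the listed sets is optimal for this $j$. Evaluating the list for every $j$ solves (5), by Proposition 3.1, within the stated bound.

**(ii)** The concave case follows from (i). Suppose that $\varphi$ is not concave. Since $F\ge0$, neither is $\varphi_0$.

*Choice of constants.* There is a rational $\rho\in(0,1)$ at which either $\varphi_0''(\rho)>0$ inside a piece, or the right derivative exceeds the left derivative. Let $\sigma$ be the mean of the two one-sided derivatives at $\rho$, and set

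$$\xi(x)=\sigma x-\varphi_0(x).$$

Choose a rational $\mu$ with $0<\mu\le\frac12\min\{\rho,1-\rho\}$ such that $\rho$ is the unique maximizer of $\xi$ on $[\rho-\mu,\rho+\mu]$. Let $\Lambda>0$ be a Lipschitz constant of $\varphi_0$. Then $|\sigma|\le\Lambda$, the function $\xi$ is $2\Lambda$-Lipschitz, and $\xi(0)=0$. Put $\lambda_\varphi=4\Lambda/\mu\ge16\Lambda$, and fix a rational $\lambda\ge\lambda_\varphi$.

*The instance.* Given positive integers $z_1,\dots,z_{2n}$, it is NP-complete to decide whether $n$ of them sum to half the total (Garey & Johnson, 1979, SP12). Adding $2\max_iz_i$ to each integer preserves the answer. We may therefore assume that all ratios $z_i/z_k$ are at most $3/2$.

Use $2n$ *items* and two further assets $s,d$. Set $K=n+1$, $\beta=\lambda\mu/n$, and

$$h_i=\frac{2\mu z_i}{\sum_kz_k},\qquad q_i=\frac{\beta-\varphi_0(h_i)}{h_i}-\lambda\qquad(i=1,\dots,2n),$$

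$$h_s=1-\rho-\mu,\quad q_s=\lambda+\sigma,\qquad h_d=\rho-\mu,\quad q_d=-2\lambda.$$

These data are rational and have polynomial length. The holdings are positive and sum to one, and $h_s\ge\mu$.

For each asset, let $u_i(w_i)=q_ix_i-\lambda|x_i|-\varphi_0(|x_i|)$, where $x_i=w_i-h_i$. Problem (5) is equivalent to maximizing

$$U(w)=\sum_iu_i(w_i)-F\cdot|\{i:w_i\ne h_i\}|$$

over $\Omega_K$. We use four estimates.

- (a) For an item, $\beta/h_i\in[2\lambda/3,3\lambda/2]$, so $|q_i|\le\lambda/2+\Lambda$. Hence $u_i(w_i)\le-2\Lambda|x_i|$. Also $u_i(0)=-\beta$.
- (b) We have $u_d(w_d)\le u_d(0)-(\lambda-\Lambda)w_d\le u_d(0)-2\Lambda w_d$.
- (c) If $x_s\ge0$, then $u_s(w_s)=\xi(x_s)$. If $x_s<0$, then $u_s(w_s)\le-(2\lambda-2\Lambda)|x_s|$. In both cases $u_s(w_s)\le\xi((x_s)_+)$.
- (d) Every $w\in\Omega_K$ trades at least $n+2$ assets. Indeed, $w\ne h$, so some asset is bought. That asset and all untraded assets lie in the support, so at most $n$ are untraded.

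Define

$$U^*=\xi(\rho)+u_d(0)-n\beta-(n+2)F.$$

We claim that $\max U\ge U^*$ if and only if some set $D$ of $n$ items has $h(D)=\mu$.

*Sufficiency.* Sell $d$ and the items in $D$ entirely, and put the proceeds $\rho$ into $s$. The resulting portfolio is feasible and has value $U^*$.

*Necessity.* Let $w\in\Omega_K$ satisfy $U(w)\ge U^*$. If $w_s=0$, then at least $n-1$ items have weight zero, and (a)–(d) give

$$U(w)-U^*\le-(2\lambda-2\Lambda)\mu+\beta-\xi(\rho)\le-(\lambda-2\Lambda)\mu+2\Lambda<0.$$

Therefore $w_s>0$, and there is a set $D$ of $n$ items of weight zero. Put

$$y=h_d+h(D)\in[\rho-\mu,\rho+\mu],\qquad E=w_d+\sum_{\text{items }i\notin D}|x_i|.$$

The trades sum to zero, so $|x_s-y|\le E$. Since $y\ge0$, estimate (c) gives $u_s(w_s)\le\xi(y)+2\Lambda E$. By (a) and (b), the other $u_i$ sum to at most $u_d(0)-n\beta-2\Lambda E$. Together with (d), this yields

$$U^*\le U(w)\le U^*+\xi(y)-\xi(\rho).$$

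Hence $y=\rho$, that is, $h(D)=\mu$. ∎

### A.8. Proof of Theorem 3.7

Put $g_1=f+\iota_{\Delta_m}$, $g_2=c\|\cdot\|_{(K)}$ and $Q=g_1-g_2$. Both $g_1$ and $g_2$ are polyhedral convex functions. Their nonempty subdifferentials therefore form finite families $\mathcal A$ and $\mathcal B$ of polyhedra.

Disjoint polyhedra are a positive distance apart. Hence there is $\delta>0$ such that every disjoint pair $(A,B)\in\mathcal A\times\mathcal B$ has distance at least $\delta$.

The optimality condition in (4) reads

$$cv^k+\frac{w^k-w^{k+1}}{\alpha}\in A_k:=\partial g_1(w^{k+1}),\qquad cv^k\in B_k:=\partial g_2(w^k). \tag{11}$$

Adding the two subgradient inequalities gives

$$Q(w^k)-Q(w^{k+1})\ge\frac1\alpha\|w^k-w^{k+1}\|_2^2. \tag{12}$$

We count the steps with $w^{k+1}\ne w^k$ in two groups.

*Steps with $A_k\cap B_k=\varnothing$.* By (11), such a step has length at least $\alpha\delta$. By (12), it lowers $Q$ by at least $\alpha\delta^2$. There are at most $(\max_{\Delta_m}Q-\min_{\Delta_m}Q)/(\alpha\delta^2)$ of them.

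*Steps with $A_k\cap B_k\ne\varnothing$.* For each intersecting pair $(A,B)$, fix once and for all a point $z\in A\cap B$. Suppose that $(A_k,B_k)=(A,B)$. The Fenchel–Young inequality at $z$ is then an equality for $g_1$ at $w^{k+1}$ and for $g_2$ at $w^k$. Applying the inequality to the other function at each point gives

$$Q(w^{k+1})\le g_2^*(z)-g_1^*(z)\le Q(w^k).$$

The middle term depends only on $(A,B)$. By (12), the intervals $[Q(w^{k+1}),Q(w^k)]$ of the moving steps have positive length and disjoint interiors. A given number lies in at most two of them. So each pair $(A,B)$ occurs in at most two moving steps.

The total number of moving steps is therefore at most

$$2|\mathcal A||\mathcal B|+\frac{\max_{\Delta_m}Q-\min_{\Delta_m}Q}{\alpha\delta^2}.$$

At the final point $w^*$, (11) gives $\partial g_1(w^*)\cap\partial g_2(w^*)\ne\varnothing$, which is the criticality condition for (3). ∎
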